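\documentclass[12pt]{amsart}

\usepackage[textheight=23.5cm, left=2cm, right=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}

\newcommand\norm[1]{\left\lVert#1\right\rVert}
\newcommand\abs[1]{\left\lvert#1\right\rvert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\disc}{\mathbb{D}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\DeclareMathOperator{\appx}{Approx}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{One diffeomorphism defeats Kolmogorov--Arnold}
\author{Claude}
\date{Autonomous unpublished manuscript}

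\begin{abstract}
Dzhenzher and Freedman proved that the Kolmogorov--Arnold representation withstands any countable family of homeomorphisms of the hidden space acting before the summation. They asked what happens when $C^2$-diffeomorphisms act after it. We show that a single one is fatal. For every width $m$ there is a diffeomorphism $h$ of $\R^m$, arbitrarily $C^2$-close to the identity, such that $xy+z$ is not of the form $\sum_j g_j\bigl(h_j(\phi^1(x)+\phi^2(y)+\phi^3(z))\bigr)$ with continuous $\phi^i$ and Borel $g_j$, although all these functions may depend on $h$. With $n\geq3$ inputs the same holds in the class $C^{n-1}$. With at least four inputs, the representation theorem also fails at every width for an explicit finite family of quadratic polynomial automorphisms.
\end{abstract}

\maketitle

\section{Introduction}

Answering the continuous version of Hilbert's 13th problem, Kolmogorov and Arnold \cite{Arnold57, Kolmogorov57} showed that addition is the only function of several variables one needs. Their theorem (KA) can be read as a statement about a neural network. Each of the $n$ inputs is sent along a continuous curve in the hidden space $\R^{2n+1}$, and the resulting vectors are added. An outer function is then applied to each coordinate of the sum, and the results are added again. With suitable curves, every continuous function of the inputs arises in this way.

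How much does this depend on the sum being read in exactly the right coordinates? Dzhenzher and Freedman \cite{DF} made the question precise by introducing an adversary who re-parameterizes the hidden space. The adversary first announces a family of homeomorphisms. The builder of the network then chooses the curves, learns which homeomorphism was used, and chooses the outer functions. If the homeomorphism acts on each curve \emph{before} the summation, the builder wins against every countable family. Consequently, the builder also wins against countably many affine maps acting \emph{after} the summation. In \cite[Question~5.2]{DF} they ask whether the latter result extends beyond affine maps, and single out families of $C^2$-diffeomorphisms.

There is good reason to expect that it does, at least for countable families. The KA construction works at very small scales, where a diffeomorphism is almost affine. The builder may shrink the curves as much as desired, and may make them arbitrarily rough. The classical impossibility theorems of Vitushkin and Henkin \cite{VH} need differentiable inner functions and so do not apply.

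We prove that the answer is nevertheless negative. The adversary needs only one diffeomorphism, and a small random perturbation of the identity will do. It can be announced in advance, together with the target function $xy+z$. The width of the network is arbitrary, and the outer functions need only be Borel. So KA relies on exact addition: the coordinates of the sum cannot be replaced by arbitrary $C^2$-close functions, however the inner and outer functions are adjusted.

The reason is a count of parameters. A sum of two sets contains $N\times N$ grids, and such a grid is described by only $2N$ points. The perturbation makes many more independent choices on the grid than the builder can respond to. It follows that the fine structure of the outer functions averages out, and KA cannot work without this fine structure.

\section{Background and statements}

Let $I:=[0,1]$. We write $\abs{\cdot}$ for the maximum norm on $\R^m$, and $h_j$ for the $j$-th coordinate of a map $h$ into $\R^m$. The $C^d$-norm is the supremum over $\R^m$ of all partial derivatives of order at most $d$. As in \cite{DF}, a \emph{tuple} is a continuous map $I\to\R^m$. The \emph{width} $m$ is arbitrary.

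Given tuples $\phi=(\phi^1,\ldots,\phi^n)$, Borel functions $g=(g_1,\ldots,g_m)$ from $\R$ to $\R$, and a continuous map $h\colon\R^m\to\R^m$, define the approximator $I^n\to\R$ by
\[
 \appx_\phi(g,h)(x_1,\ldots,x_n):=\sum_{j=1}^m g_j\Bigl(h_j\bigl(\phi^1(x_1)+\ldots+\phi^n(x_n)\bigr)\Bigr).
\]

\begin{theorem}[proved in \S\ref{s:proof-1} below]\label{t:one}
Let $n\geq3$ and $m\geq1$ be integers. Arbitrarily close to the identity in the $C^{n-1}$-norm there is a $C^{n-1}$-diffeomorphism $h\colon\R^m\to\R^m$ with the following property. The polynomial
\[
 f(x_1,\ldots,x_n):=x_1x_2\cdots x_{n-1}+x_n
\]
is not equal to $\appx_\phi(g,h)$ for any tuples $\phi$ and any Borel functions $g$. Moreover, for any fixed $\phi$, it is not a pointwise limit of a sequence of such approximators.
\end{theorem}

The proof gives more. We construct a random map $\eta$ of bounded $C^{n-1}$-norm such that, for any $C^{n-1}$-map $h^0\colon\R^m\to\R^m$ and any $\varepsilon\in(0,1]$, the map $h=h^0+\varepsilon\eta$ has the stated property almost surely. Thus fatal re-parameterizations are dense.

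The order of the quantifiers is the point of the theorem. It was observed in \cite[\S2]{DF} that a homeomorphism acting after the summation can undo a \emph{given} first layer. Here $h$ comes first, and the first layer may depend on both $h$ and $f$. It also matters that the first layer is a sum. If it could be any continuous map $I^n\to\R^{2n+1}$, the builder would compose the usual one with $h^{-1}$.

Let us say that KA with $n$ inputs \emph{withstands} a family $\mathcal H$ of homeomorphisms of $\R^m$ if there are tuples $\phi$ such that, for every $h\in\mathcal H$, every continuous function on $I^n$ equals $\appx_\phi(g,h)$ with bounded Borel $g$. This asks less than \cite{DF} does, since there the $g_j$ are continuous and all equal. By \cite{DF}, for $m=2n+1$ KA withstands every countable family of invertible affine maps. By Theorem~\ref{t:one}, for $n\geq3$ this fails even for a one-element family of $C^2$-diffeomorphisms.

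The map in Theorem~\ref{t:one} is random and has finite smoothness. If a finite family is allowed, explicit polynomial maps suffice. For a continuous function $F\colon\R^d\to\R$, where $d\leq m$, define the shear
\[
 S_F(u):=\bigl(u_1,\ldots,u_d,\ u_{d+1}+F(u_1,\ldots,u_d),\ \ldots,\ u_m+F(u_1,\ldots,u_d)\bigr).
\]
Identify $u\in\R^m$ with the polynomial $p_u(s):=\sum_j u_js^{j-1}$, and define $T\in SL_m(\Z)$ by $p_{Tu}(s)=p_u(s+1)$. Put
\[
 \mathcal H_F:=\{S_F\circ T^z : z=0,1,\ldots,4m-1\}.
\]

\begin{theorem}[proved in \S\ref{s:proof-2} below]\label{t:shears}
Let $m\geq2$ be an integer.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For $F(u_1,u_2)=u_1^2+u_2^2$, KA with $n\geq4$ inputs does not withstand $\mathcal H_F$.
\item There is a continuous $F\colon\R\to\R$ such that KA with $n\geq2$ inputs does not withstand $\mathcal H_F$.
\end{enumerate}
\end{theorem}

The maps in (a) and their inverses have integer coefficients and degree at most two. So the affine stability of \cite{DF} already fails in the next degree. Part (b) shows that stability under countable families of homeomorphisms fails after the summation for every $n\geq2$.

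\section{Proof of Theorem~\ref{t:one}}\label{s:proof-1}

We first find, in any first layer that could represent $f$, two independent and well spread summands (Lemma~\ref{l:chords}). Then we construct $h$ and prove that it averages out the outer functions on all such sums at once (Lemmas~\ref{l:grid}--\ref{l:weak}).

A \emph{chord} of a set is a difference of two of its points, and a chord of a tuple is a chord of its image. We use two known facts.
\begin{itemize}[nosep]
\item If compact connected sets $K_1,\ldots,K_d\subset\R^d$ have chords, one from each set, that form a basis, then $K_1+\ldots+K_d$ has non-empty interior \cite[Theorem~4]{BJJ}.
\item One can pick linearly independent vectors, one from each of $d$ given subsets of $\R^m$, if and only if the union of any $s$ of these subsets spans a space of dimension at least $s$ \cite{Rado}.
\end{itemize}

\begin{lemma}\label{l:chords}
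Let $d\geq1$, and let $\phi^1,\ldots,\phi^d$ be tuples such that the product $x_1\cdots x_d$ is determined by $\Phi(x):=\phi^1(x_1)+\ldots+\phi^d(x_d)$ for $x\in I^d$. Then the tuples have linearly independent chords, one from each. If a linear map $P\colon\R^m\to\R^d$ sends these chords to a basis, then there are a cube $Q\subset\R^d$ and a Borel map $\sigma\colon Q\to I^d$ with $P\Phi(\sigma(w))=w$ for all $w\in Q$.
\end{lemma}

\begin{proof}
Suppose that there are no such chords, and let $S$ be a minimal set of indices for which there are none. Let $L$ be the span of all chords of the tuples $\phi^i$, $i\in S$. By the second fact and minimality, $\dim L=\abs S-1$.

Fix $i_0\in S$. The other tuples with indices in $S$ have chords forming a basis of $L$. By continuity, we may take the endpoints of these chords at parameters in $[s_0,1]$ for some $s_0>0$. By the first fact, the set
\[
 O:=\sum_{i\in S\setminus\{i_0\}}\phi^i([s_0,1])
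\]
has non-empty interior in the translate of $L$ containing it. (If $S=\{i_0\}$, then $O=L=\{0\}$.) For small $s>0$, the vector $\phi^{i_0}(s)-\phi^{i_0}(0)$ is a short vector of $L$. Hence $O+\phi^{i_0}(s)$ meets $O+\phi^{i_0}(0)$. Setting $x_i=1$ for $i\notin S$, we obtain two points with the same value of $\Phi$. The product $x_1\cdots x_d$ is positive at one and zero at the other, a contradiction.

By the first fact again, $P\Phi(I^d)$ contains a cube $Q$. Let $\sigma(w)$ be the lexicographically smallest point of the compact set $(P\Phi)^{-1}(w)$. This is a Borel function of $w$.
\end{proof}

Now we construct the adversary. For the rest of this section put
\[
 d:=n-1\geq2,\qquad J:=7m,\qquad c:=\frac1{4dJ^2},\qquad \kappa:=\frac{6m+6}{c}\in\Z.
\]
For an integer $l\geq0$, called the \emph{level}, put
\begin{equation}\label{eq:scales}
 t_l:=2^{-l},\qquad r_l:=t_l^{\kappa},\qquad b_l:=r_l^d,\qquad \delta_l:=b_lt_l^2.
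\end{equation}
When the level is fixed we write $t,r,b,\delta$. The \emph{cubes of level $l$} are $Q_{l,k}:=r_l(k+[0,1)^m)$ for $k\in\Z^m$.

Fix a smooth function $\psi\colon\R^m\to[0,1]$ that equals $1$ on $[0,1]^m$ and is supported in $(-\frac12,\frac32)^m$. Take random vectors $\xi_{l,k}\in\R^m$ and random $m\times m$ matrices $\Lambda_{l,k}$, with all entries independent and uniform in $[0,1]$. Define
\[
 \eta(u):=\sum_{l\geq1}b_lt_l\sum_{k\in\Z^m}\psi\Bigl(\frac u{r_l}-k\Bigr)\left(\xi_{l,k}+\Lambda_{l,k}\Bigl(\frac u{r_l}-k\Bigr)\right).
\]
On $Q_{l,k}$, the bump with index $(l,k)$ equals $1$ and has zero gradient. The bumps with indices $(l,k')$, $\abs{k-k'}\geq2$, vanish near this cube.

The term of level $l$ has $C^d$-norm at most a constant times $t_l$. So $\eta$ is of class $C^d$, and its norm has a non-random bound. Fix a $C^d$-map $h^0\colon\R^m\to\R^m$ and $\varepsilon\in(0,1]$, and put
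\[
 h:=h^0+\varepsilon\eta.
\]
If $h^0$ is the identity and $\varepsilon$ is small, then $\varepsilon\eta$ is a contraction and $h$ is a $C^d$-diffeomorphism.

Fix an integer $R\geq1$. A pair of independent random vectors $U,V\in[-R,R]^m$ is \textbf{$R$-spread} if
\[
 \Prob(\abs{U-u}\leq\rho)\leq R\rho^d
 \quad\text{and}\quad
 \Prob(\abs{V-u}\leq\rho)\leq R\rho
 \qquad\text{for all } u\in\R^m,\ \rho>0.
\]
The words `almost surely' always refer to the choice of $h$. Probabilities and expectations involving $U,V$ are taken with $h$ fixed, and the laws of $U,V$ may depend on $h$. The letter $C$ denotes constants that depend only on $n,m,\psi,h^0,\varepsilon,R$. For example, $h$ and its first two derivatives are bounded by $C$ on $[-2R,2R]^m$. In the phrase `for all large $l$', the threshold may depend on these data and on $h$, but on nothing else.

The first two lemmas say that no coordinate of $h$ can be nearly constant on the small pieces of a sum. This is the opposite of what the usual proof of KA arranges.

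\begin{lemma}\label{l:grid}
Almost surely, for all large $l$ there are no index $j$, points $u_1,\ldots,u_J,v_1,\ldots,v_J\in[-R,R]^m$ and unit vectors $e_1,\ldots,e_J$ such that the $J^2$ sums $u_p+v_q$ are pairwise more than $4r_l$ apart and
\[
 \abs{\partial_{e_p}h_j(u_p+v_q)}\leq r_l^{2d}\qquad\text{for all }p,q.
\]
\end{lemma}

\begin{proof}
Put $\theta:=r^{2d}$. Fix $\theta$-nets of $[-R,R]^m$ and of the unit sphere, each with at most $C\theta^{-m}$ points. Move a configuration as in the statement to these nets. For large $l$ the sums remain more than $3r$ apart, and the derivatives remain at most $C\theta$ in absolute value. There are at most $C\theta^{-3mJ}$ configurations in the nets.

Fix one whose sums are more than $3r$ apart. The sums lie in cubes $Q_{l,k_{pq}}$ whose indices are pairwise at distance at least $2$. Condition on all parameters of $\eta$ except the $J^2$ matrices $\Lambda_{l,k_{pq}}$. Then
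\[
 \partial_{e_p}h_j(u_p+v_q)=\mathrm{const}_{pq}+\varepsilon btr^{-1}(\Lambda_{l,k_{pq}}e_p)_j,
\]
and these $J^2$ variables are independent. Some entry of $e_p$ is $\pm1$, so $(\Lambda_{l,k_{pq}}e_p)_j$ has density at most $1$. Also $btr^{-1}\geq r^d$. Hence all the derivatives are at most $C\theta$ in absolute value with probability at most $C(\theta r^{-d})^{J^2}=Cr^{dJ^2}$.

The union bound gives $Cr^{dJ^2-6dmJ}=Cr^{dmJ}$. This is summable over $l$, and the Borel--Cantelli lemma applies.
\end{proof}

\begin{lemma}\label{l:collision}
Almost surely, for all large $l$, every $R$-spread pair $U,V$ and every $j$ satisfy
\[
 \Prob\bigl(\abs{U-U'}\leq2r_l,\ \abs{h_j(U+V)-h_j(U'+V)}\leq4b_l\bigr)\leq Cb_lr_l^c,
\]
where $U'$ is a copy of $U$ independent of $(U,V)$.
\end{lemma}

\begin{proof}
Let $\rho$ be the smallest of the numbers $r_{l'}$ with $r_{l'}^{2d}\geq r^{1/2}$. Then $\rho\leq Cr^{1/(4d)}$, and for large $l$ the conclusion of Lemma~\ref{l:grid} holds at the level of $\rho$.

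The event $\abs{U-U'}\leq r^{5/4}$ has probability at most $Rr^{5d/4}\leq Rbr^{1/2}$, so we may discard it. Outside it put $e:=(U'-U)/\abs{U'-U}$. On the rest of the event in the statement, Taylor's formula and $d\geq2$ give, for large $l$,
\[
 \abs{\partial_eh_j(U+V)}\leq4br^{-5/4}+Cr\leq r^{1/2}\leq\rho^{2d}.
\]
Define a measure on pairs (point, unit vector) by
\[
 \mu(A):=\frac1{2^dRb}\,\Prob\bigl((U,e)\in A,\ r^{5/4}<\abs{U-U'}\leq2r\bigr).
\]
Given $U$, the probability of $\abs{U-U'}\leq2r$ is at most $2^dRb$. So the first marginal of $\mu$ is at most the law of $U$; in particular, $\mu$ has mass at most $1$. Let $\mu_V$ be the law of $V$, and put
\[
 G:=\bigl\{((u,e),v):\abs{\partial_eh_j(u+v)}\leq\rho^{2d}\bigr\},\qquad \gamma:=(\mu\times\mu_V)(G).
\]
It suffices to prove that $\gamma\leq Cr^c$.

Two applications of H\"older's inequality give
\[
 \gamma^{J^2}\leq(\mu^J\times\mu_V^J)\bigl\{((u_p,e_p),v_q)\in G\text{ for all }1\leq p,q\leq J\bigr\}.
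\]
By Lemma~\ref{l:grid}, every configuration on the right has two sums $u_p+v_q$ and $u_{p'}+v_{q'}$, with $(p,q)\neq(p',q')$, at distance at most $4\rho$. For given indices this has measure at most $C\rho$: integrate first over $v_q$ if $q\neq q'$, and over $(u_p,e_p)$ otherwise. Thus $\gamma^{J^2}\leq C\rho\leq Cr^{1/(4d)}$, as required.
\end{proof}

Let $\disc$ be the closed unit disc in $\mathbb C$. A \textbf{product function} is a function $W(y)=w_1(y_1)\cdots w_m(y_m)$ on $\R^m$ with Borel factors $w_j\colon\R\to\disc$. The example to keep in mind is $\exp\bigl(\ii\lambda\sum_jg_j(y_j)\bigr)$. Let $W_l(y)$ be the average of $W$ over $y+[0,\delta_l]^m$. This is a product function whose factors are $(2/\delta_l)$-Lipschitz.

\begin{lemma}\label{l:step}
Almost surely, for all large $l$, every $R$-spread pair $U,V$, all Borel functions $\alpha,\beta\colon\R^m\to\disc$ and every product function $W$ satisfy
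\begin{equation}\label{eq:step}
 \abs{\E\,\alpha(U)\beta(V)\,(W_l-W_{l-1})\bigl(h(U+V)\bigr)}\leq Ct_l.
\end{equation}
\end{lemma}

\begin{proof}
There are too many choices of $U,V,\alpha,\beta,W$ for a direct union bound. We show instead that a violation of \eqref{eq:step} would leave a short certificate, and that almost surely no such certificate exists. After multiplying $\alpha$ by a constant of modulus one, it suffices to bound the real part of the expectation from above.

\smallskip
\emph{Step 1: rounding.}
Put $\tau:=\delta t=bt^3$. Round the coordinates of $U,V$ down to multiples of $\tau$, obtaining $\bar U,\bar V\in[-R,R]^m$. Fix a $t$-net $\mathcal N\subset\disc$ with at most $Ct^{-2}$ points, and round $\alpha,\beta$ to $\mathcal N$-valued Borel functions $\bar\alpha,\bar\beta$.

Each of the $2m$ factors of $W_l$ and $W_{l-1}$ is within $3t$ of an $\mathcal N$-valued function that is constant on the intervals $\tau[s,s+1)$, $s\in\Z$. Replace the factors by these functions, and let $D$ be the difference of the two resulting products. Then $\abs D\leq2$, and $D$ is within $6mt$ of $W_l-W_{l-1}$.

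Shifting a cube of side $\varepsilon bt$ by at most $\delta_{l-1}\leq Cbt^2$ changes the average of $W$ over it by at most $Ct$. So the averages of $W_l$ and of $W_{l-1}$ over such a cube are both within $Ct$ of the average of $W$. Hence there is a constant $C_1$ such that
\begin{equation}\label{eq:mean}
 \abs{\int_{[0,1]^m}D(y+\varepsilon bt\xi)\,d\xi}\leq C_1t\qquad\text{for all }y\in\R^m.
\end{equation}

The function $(W_l-W_{l-1})\circ h$ is $(C/\delta)$-Lipschitz on $[-2R,2R]^m$. So all these roundings change the expectation in \eqref{eq:step} by at most $Ct$. Divide the cubes $Q_{l,k}$ into $2^m$ classes according to $k\bmod2$. Fix a class, and let $\Omega$ be the union of its cubes. It suffices to prove that
\begin{equation}\label{eq:gamma}
 \gamma:=\re\E\,\bar\alpha(U)\bar\beta(V)\,\mathbf 1_\Omega(\bar U+\bar V)\,D\bigl(h(\bar U+\bar V)\bigr)\leq Ct.
\end{equation}

Call the vectors $\xi_{l,k}$ with $k$ in this class \emph{active}. Let $\tilde h$ be obtained from $h$ by replacing the active vectors by zero. The corresponding bumps have disjoint supports, so
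\begin{equation}\label{eq:active}
 \lvert h-\tilde h\rvert\leq b\ \text{ everywhere},\qquad h=\tilde h+\varepsilon bt\,\xi_{l,k}\ \text{ on each } Q_{l,k}\subset\Omega.
\end{equation}
The \emph{slots} of a point $u\in[-2R,2R]^m$ are the $m$ pairs $\bigl(j,\lfloor\tilde h_j(u)/b\rfloor\bigr)$, $j=1,\ldots,m$. They do not depend on the active vectors. All slots belong to a fixed set of at most $C/b$ pairs.

\smallskip
\emph{Step 2: certificates.}
Put $N:=t^3/b$, which is an integer, and $\omega:=t^6$. A \textbf{certificate} consists of:
\begin{enumerate}[label=(\alph*), nosep]
\item points $u_1,\ldots,u_N,v_1,\ldots,v_N\in\tau\Z^m\cap[-R,R]^m$;
\item numbers $\alpha_1,\ldots,\alpha_N,\beta_1,\ldots,\beta_N\in\mathcal N$;
\item a set of \emph{marked} slots, whose size we denote by $M$;
\item the following part of some function $D$ arising in Step~1: for each marked slot $(j,s)$, the restrictions to $b[s,s+2)$ of the $j$-th factors of its two products.
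\end{enumerate}
Item (d) consists of $4Mt^{-3}$ elements of $\mathcal N$. So the number of certificates with a given $M$ is at most
\begin{equation}\label{eq:count}
 \exp\bigl(Cl(N+Mt^{-3})\bigr).
\end{equation}

Call a pair $(p,q)$ \emph{visible} if $u_p+v_q$ lies in $\Omega$ and all its $m$ slots are marked. Put
\begin{align*}
 Z&:=\frac1{N^2\omega^m}\sum_{(p,q)\text{ visible}}\re\Bigl(\alpha_p\beta_q\,D\bigl(h(u_p+v_q)\bigr)\Bigr),\\
 a_k&:=\frac1{N^2\omega^m}\,\#\{(p,q)\text{ visible}: u_p+v_q\in Q_{l,k}\}.
\end{align*}
By \eqref{eq:active}, if $u\in\Omega$ has the slot $(j,s)$, then $h_j(u)\in b[s,s+2)$. So $Z$ uses only the part of $D$ recorded in the certificate. Call the certificate \emph{successful} if
\begin{equation}\label{eq:success}
 Z-C_1t\sum_ka_k\geq t\left(\frac1b\sum_ka_k^2+1+\frac{bM}{\omega}\right).
\end{equation}

\smallskip
\emph{Step 3: almost surely, for all large $l$ no certificate is successful.}
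Condition on all parameters of $\eta$ except the active vectors, and fix a certificate. The numbers $a_k$ are now fixed. If they all vanish, then \eqref{eq:success} fails, so assume that they do not.

By \eqref{eq:active}, $Z=\sum_kZ_k$, where $Z_k$ depends only on $\xi_{l,k}$ and $\abs{Z_k}\leq2a_k$. By \eqref{eq:mean}, the mean of $Z$ is at most $C_1t\sum a_k$. By Hoeffding's inequality \cite{Hoeffding}, $Z$ exceeds its mean by at least $x>0$ with probability at most $\exp\bigl(-x^2/(8\sum a_k^2)\bigr)$. Take for $x$ the right side of \eqref{eq:success}. By the inequality of arithmetic and geometric means,
\[
 x^2\geq4t^2\cdot\frac1b\sum_ka_k^2\cdot\Bigl(1+\frac{bM}\omega\Bigr).
\]
So the certificate is successful with probability at most $\exp\bigl(-\frac{t^2}{2b}-\frac{M}{2t^4}\bigr)$. By \eqref{eq:count} and since $lt_l\to0$, for large $l$ the probability that some certificate is successful is at most
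\[
 \sum_{M\geq0}\exp\left(\Bigl(Clt-\frac12\Bigr)\Bigl(\frac{t^2}b+\frac M{t^4}\Bigr)\right)\leq2\exp\Bigl(-\frac{t^2}{4b}\Bigr).
\]
This bound does not depend on the conditioning, and it is summable over the levels and the $2^m$ classes. The Borel--Cantelli lemma proves the claim.

\smallskip
\emph{Step 4: a random certificate.}
Fix $h$ and a large $l$ such that no certificate is successful and the conclusion of Lemma~\ref{l:collision} holds. Fix any $U,V,\alpha,\beta,W$. Take mutually independent copies $U_1,\ldots,U_N$ of $U$ and $V_1,\ldots,V_N$ of $V$, and put
\[
 u_p:=\bar U_p,\qquad v_q:=\bar V_q,\qquad\alpha_p:=\bar\alpha(U_p),\qquad\beta_q:=\bar\beta(V_q).
\]
Mark each slot independently with probability $\omega$, and record the corresponding part of $D$. For this random certificate,
\begin{equation}\label{eq:first}
 \E Z=\gamma,\qquad\E\sum_ka_k\leq1,\qquad\E M\leq\frac{C\omega}b.
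\end{equation}

It remains to estimate $\E\sum a_k^2$. For this we consider two sums $u_p+v_q$ and $u_{p'}+v_{q'}$. Since $U,V$ is $R$-spread, they lie in the same cube of level $l$ with probability at most $Cb$ if $p\neq p'$, and at most $Cr$ whenever $(p,q)\neq(p',q')$. We claim that
\begin{equation}\label{eq:share}
 \Prob(\text{the sums lie in the same cube and share a slot})\leq Cbr^c\qquad\text{if }p\neq p',\ q\neq q'.
\end{equation}
Fix $j$, and let $\pi(u)$ consist of the cube and the $j$-th slot of $u$. The two sums are independent. So they have the same value of $\pi$ with probability
\[
 \sum_z\Prob\bigl(\pi(\bar U+\bar V)=z\bigr)^2\leq\sum_z\E\Bigl[\Prob\bigl(\pi(\bar U+\bar V)=z\mid V\bigr)^2\Bigr]=\Prob\bigl(\pi(\bar U+\bar V)=\pi(\bar U'+\bar V)\bigr),
\]
where $U'$ is an independent copy of $U$. The last event implies $\abs{U-U'}\leq2r$. By \eqref{eq:active}, it also implies $\abs{h_j(U+V)-h_j(U'+V)}\leq3b+C\tau\leq4b$. So \eqref{eq:share} follows from Lemma~\ref{l:collision}.

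Given the points, all slots of both sums are marked with probability $\omega^{2m}$ if the sums share no slot, and with probability at most $\omega^m$ in any case. Among the $N^4$ quadruples $(p,q,p',q')$, at most $2N^3$ satisfy exactly one of the equalities $p=p'$, $q=q'$, and $N^2$ satisfy both. Therefore
\[
 \E\sum_ka_k^2\leq Cb+C\omega^{-m}\Bigl(br^c+\frac rN+\frac1{N^2}\Bigr)\leq Cb+Ct^{-6m}\cdot br^ct^{-6}\leq Cb.
\]
Here we used $1/N=bt^{-3}$, $b\leq r\leq r^c$ and $r^c=t^{6m+6}$.

The inequality \eqref{eq:success} fails for every outcome of the random certificate. Taking expectations and using \eqref{eq:first} and the last estimate, we obtain $\gamma\leq Ct$. This is \eqref{eq:gamma}.
\end{proof}

\begin{lemma}\label{l:weak}
Almost surely, the following holds for every integer $R\geq1$ and every $R$-spread pair $U,V$. For $\nu=1,2,\ldots$ let $W^\nu$ be product functions and $\alpha_\nu,\beta_\nu\colon\R^m\to\disc$ be Borel functions. Suppose that $\E\,\beta_\nu(V)G(V)\to0$ for every continuous function $G$ on $[-R,R]^m$. Then
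\[
 \E\,\alpha_\nu(U)\beta_\nu(V)\,W^\nu\bigl(h(U+V)\bigr)\to0.
\]
\end{lemma}

\begin{proof}
Almost surely the conclusion of Lemma~\ref{l:step} holds for all integers $R$. If $W$ has continuous factors, then $W_l\to W$ pointwise. Summing \eqref{eq:step} over the levels greater than $l$, we get for all large $l$
\begin{equation}\label{eq:tail}
 \abs{\E\,\alpha(U)\beta(V)\,(W-W_l)\bigl(h(U+V)\bigr)}\leq Ct_l.
\end{equation}
A Borel factor $w_j$ is a limit of continuous $\disc$-valued functions almost everywhere with respect to the sum of Lebesgue measure and the law of $h_j(U+V)$. So, by dominated convergence, \eqref{eq:tail} holds for all product functions.

Fix a large $l$. The functions $G_\nu(v):=\E\,\alpha_\nu(U)W^\nu_l(h(U+v))$ on $[-R,R]^m$ are bounded by $1$ and have a common Lipschitz constant. So they form a precompact set in the sup-norm. The functionals $G\mapsto\E\,\beta_\nu(V)G(V)$ have norm at most $1$ and tend to zero pointwise, hence uniformly on this set. Thus $\E\,\beta_\nu(V)G_\nu(V)\to0$.

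By \eqref{eq:tail} and the independence of $U$ and $V$, the expectation in the statement is within $Ct_l$ of $\E\,\beta_\nu(V)G_\nu(V)$. Since $l$ can be taken arbitrarily large, it tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:one}]
Take any $h$ satisfying the conclusion of Lemma~\ref{l:weak}. Suppose that for some $\phi$ a sequence of approximators $\appx_\phi(g,h)$ converges to $f$ pointwise. An exact representation is the case of a constant sequence.

Then $x_1\cdots x_d=f(x_1,\ldots,x_d,0)$ is determined by $\phi^1(x_1)+\ldots+\phi^d(x_d)$. Take $P,Q,\sigma$ from Lemma~\ref{l:chords}. Let $(X_1,\ldots,X_d)$ be the image under $\sigma$ of a uniform random point of $Q$, and put
\[
 U:=\phi^1(X_1)+\ldots+\phi^d(X_d).
\]
Then $PU$ is uniform in $Q$, and $(X_1,\ldots,X_d)=\sigma(PU)$.

Similarly, $x_n=f(0,\ldots,0,x_n)$ is determined by $\phi^n(x_n)$. Apply Lemma~\ref{l:chords} to this single tuple. We obtain a random $X_n\in I$, independent of $U$, such that a linear functional of $V:=\phi^n(X_n)$ is uniform in an interval and $X_n$ is a Borel function of $V$. In particular, $X_n$ has no atoms. The uniformity of the two linear images shows that the pair $U,V$ is $R$-spread for some $R$. Write $X:=(X_1,\ldots,X_n)$.

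Take a dense sequence $G_1,G_2,\ldots$ in the unit ball of the space of continuous complex functions on $[-R,R]^m$. Each function $\lambda\mapsto\E\,e^{-\ii\lambda X_n}G_s(V)$ is the Fourier transform of a measure without atoms. By Wiener's lemma, the mean of its squared modulus over $[-L,L]$ tends to zero as $L\to\infty$. The same then holds for the mean of
\[
 \sum_{s\geq1}2^{-s}\abs{\E\,e^{-\ii\lambda X_n}G_s(V)}^2.
\]
Hence there are real numbers $\lambda_\nu$ such that $\E\,e^{-\ii\lambda_\nu X_n}G(V)\to0$ for every continuous $G$.

By dominated convergence, for each $\nu$ our sequence contains an approximator $f_\nu=\appx_\phi(g^\nu,h)$ with
\[
 \abs{\E\,e^{\ii\lambda_\nu(f_\nu(X)-f(X))}}\geq\frac12.
\]
But this expectation equals $\E\,\alpha_\nu(U)\beta_\nu(V)W^\nu(h(U+V))$ for
\[
 \alpha_\nu(U):=e^{-\ii\lambda_\nu X_1\cdots X_d},\qquad\beta_\nu(V):=e^{-\ii\lambda_\nu X_n},\qquad W^\nu(y):=\prod_{j=1}^me^{\ii\lambda_\nu g^\nu_j(y_j)}.
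\]
By Lemma~\ref{l:weak} it tends to zero, a contradiction. It remains to take $h^0$ to be the identity and $\varepsilon$ small.
\end{proof}

\section{Proof of Theorem~\ref{t:shears}}\label{s:proof-2}

From \S\ref{s:proof-1} we need only Lemma~\ref{l:chords}. The counting argument is replaced by an estimate of an oscillatory integral.

Let $d\in\{1,2\}$, and let $F\colon\R^d\to\R$ be continuous. Denote by $K_{\lambda,R}$ the integral operator on $L^2([-R,R]^d)$ with the kernel $e^{\ii\lambda F(w+w')}$. Its norm is at most $(2R)^d$. Call $F$ \textbf{oscillating} if
\[
 \int_\R\norm{K_{\lambda,R}}^2d\lambda<\infty\qquad\text{for every integer }R\geq1.
\]

\begin{lemma}\label{l:osc}
The function $u_1^2+u_2^2$ on $\R^2$ is oscillating. There is an oscillating function on $\R$.
\end{lemma}

\begin{proof}
In the first case the kernel is $e^{\ii\lambda F(w)}e^{2\ii\lambda\,w\cdot w'}e^{\ii\lambda F(w')}$. By Plancherel's theorem, $\norm{K_{\lambda,R}}\leq\pi/\abs\lambda$.

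For the second claim, let $F$ be a two-sided fractional Brownian motion with Hurst index $\frac13$. This is a centered Gaussian process with continuous paths. If real numbers $c_i$ have sum zero, then the variance of $\sum c_iF(s_i)$ is a fixed positive multiple of $\int\abs{\sum c_ie^{\ii\zeta s_i}}^2\abs\zeta^{-5/3}d\zeta$. For $K=K_{\lambda,R}$ we have
\[
 \norm K^4\leq\operatorname{tr}\bigl((K^*K)^2\bigr)=\int_{[-R,R]^4}e^{\ii\lambda\Delta}\,dx\,dx'\,dy\,dy',
\]
where $\Delta:=F(x+y)-F(x+y')-F(x'+y)+F(x'+y')$. The variance of $\Delta$ is a fixed positive multiple of
\[
 \int_\R\sin^2\frac{\zeta(x-x')}2\,\sin^2\frac{\zeta(y-y')}2\,\abs\zeta^{-5/3}d\zeta.
\]
Put $\theta:=\min(\abs{x-x'},\abs{y-y'})$. On the interval $1/\theta\leq\zeta\leq2/\theta$, one of the squared sines is at least $\sin^2\frac12$, and the mean of the other is at least a positive absolute constant. So the variance is at least $c_0\theta^{2/3}$ for some $c_0>0$. Hence
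\[
 \E\norm K^4\leq\int_{[-R,R]^4}\exp\bigl(-\tfrac12c_0\lambda^2\theta^{2/3}\bigr)\,dx\,dx'\,dy\,dy'\leq C_R\abs\lambda^{-3}.
\]
Therefore $\E\norm K^2\leq C_R^{1/2}\abs\lambda^{-3/2}$. By Fubini's theorem, $F$ is oscillating with probability one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:shears}]
By Lemma~\ref{l:osc}, it suffices to show that if $F\colon\R^d\to\R$ is oscillating and $n\geq2d$, then KA does not withstand $\mathcal H_F$. Suppose that it does, with tuples $\phi$. Fixing the extra variables and adding the resulting constant to $\phi^1$, we may assume that $n=2d$. Put
\[
 \Phi(x):=\sum_{i\leq d}\phi^i(x_i),\qquad\Phi'(x):=\sum_{i>d}\phi^i(x_i).
\]

First we choose the adversary. The functions $x_1\cdots x_d$ and $x_{d+1}\cdots x_{2d}$ are representable. So, by Lemma~\ref{l:chords}, each of the two groups of $d$ tuples has linearly independent chords. Let $P_zu$ consist of the first $d$ coordinates of $T^zu$. It equals $p_u(z)$ for $d=1$ and $(p_u(z),p_u'(z))$ for $d=2$. The determinant of the images under $P_z$ of $d$ independent vectors is the Wronskian of $d$ independent polynomials. This is a non-zero polynomial in $z$ of degree less than $2m$. Hence, for some $z\in\{0,\ldots,4m-1\}$, the map $P_z$ sends both systems of chords to bases. Put $h:=S_F\circ T^z$.

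Lemma~\ref{l:chords} gives cubes $Q,Q'\subset\R^d$ and Borel maps $\sigma,\sigma'$ for the two groups. Take $R$ with $Q,Q'\subset[-R,R]^d$. Let $w\in Q$ and $w'\in Q'$ be independent uniform random points, and put
\[
 X:=(\sigma(w),\sigma'(w'))\in I^{2d},\qquad Y:=h\bigl(\Phi(X)+\Phi'(X)\bigr).
\]
Then, for some real Borel functions $A_j,B_j$,
\[
 Y_j=w_j+w_j'\quad\text{for }j\leq d,\qquad Y_j=A_j(w)+B_j(w')+F(w+w')\quad\text{for }j>d.
\]

For a positive integer $\nu$ consider the continuous function $f_\nu(x):=\cos\bigl(\nu\,(P_z\Phi(x))_1\bigr)$. We have $f_\nu(X)=\cos\nu w_1$. Define signed measures on $\R$ by $\mu_{\nu,j}(A):=\E\,f_\nu(X)\mathbf 1_A(Y_j)$. Their Fourier transforms are
\[
 \widehat\mu_{\nu,j}(\lambda)=\E\,\cos(\nu w_1)\,e^{\ii\lambda Y_j}.
\]
For $j\leq d$ the modulus of this expression is at most $\lvert\E\,e^{\ii\lambda w_j'}\rvert\leq C/(1+\abs\lambda)$. For $j>d$ it is at most $C\norm{K_{\lambda,R}}$, because $\cos(\nu w_1)e^{\ii\lambda A_j(w)}$ and $e^{\ii\lambda B_j(w')}$ are bounded by $1$. Here $C$ depends only on $Q,Q'$. Both bounds are square integrable and independent of $\nu$.

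By the Riemann--Lebesgue lemma, $\widehat\mu_{\nu,j}(\lambda)\to0$ as $\nu\to\infty$ for each $\lambda$. By dominated convergence and Plancherel's theorem, the measures $\mu_{\nu,j}$ have densities tending to zero in $L^2$. They are supported in a fixed interval, so their total variations tend to zero.

Consider the Banach space of bounded Borel $g=(g_1,\ldots,g_m)$ for which $\appx_\phi(g,h)$ is continuous, with the sup-norm. By assumption, the map $g\mapsto\appx_\phi(g,h)$ sends it onto the space of continuous functions on $I^n$. By the open mapping theorem, $f_\nu=\appx_\phi(g^\nu,h)$ with $g^\nu$ bounded uniformly in $\nu$. Then
\[
 \E\cos^2\nu w_1=\sum_{j=1}^m\E\,f_\nu(X)\,g_j^\nu(Y_j)=\sum_{j=1}^m\int g^\nu_j\,d\mu_{\nu,j}\longrightarrow0.
\]
But the left side tends to $\frac12$.
\end{proof}

\section{Related work and positioning}\label{s:relate}

The closest work is \cite{DF}, which introduced the problem. Dzhenzher has since continued it in three directions:
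\begin{itemize}[nosep]
\item in \cite{Dz-disc}, the stability under countable families is extended to discontinuous and unbounded targets;
\item in \cite{Dz-bounded}, an approximate representation is made to withstand bounded translations;
\item in \cite{Dz-random}, the laws of random translations that allow a representation almost everywhere are characterized.
\end{itemize}
To our knowledge, the question about non-affine diffeomorphisms acting after the summation had remained open.

Vitushkin and Henkin \cite{VH} proved that linear superpositions with fixed continuously differentiable inner functions of two variables are nowhere dense; see also \cite{Fridman}. In Theorem~\ref{t:one} the inner functions $h_j\bigl(\sum_i\phi^i(x_i)\bigr)$ are merely continuous, just as in KA. They also range over an infinite-dimensional family, and one polynomial escapes all of its members.

Several ideas in the proofs are borrowed.
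\begin{itemize}[nosep]
\item The first part of Lemma~\ref{l:chords} adapts the classical argument that $xy$ is not a function of $a(x)+b(y)$ with continuous $a,b$; compare \cite{Arnold-nomo}.
\item The use of H\"older's inequality in Lemma~\ref{l:collision} is the argument of K\H{o}v\'ari, S\'os and Tur\'an \cite{KST}.
\item Lemma~\ref{l:step} is a smooth multiscale relative of the fact that a random function on a finite abelian group is nearly unbiased on every large sumset. Passing to a small sample before taking a union bound comes from that subject \cite{Mrazovic, KS}.
\item Recording a product function only on random slots is the device of Katz and Trevisan \cite{KT} for locally decodable codes.
\item Testing representability by measures with small marginals, as in \S\ref{s:proof-2}, is the duality used by Sternfeld \cite{Sternfeld}. Oscillatory integrals along fractional Brownian paths are studied in \cite{CG}.
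\end{itemize}

Two cases are not settled here.

\begin{question}\label{q:two}
Does KA with two inputs withstand every countable family of $C^2$-diffeomorphisms of $\R^5$?
\end{question}

\begin{question}\label{q:smooth}
Can the single diffeomorphism in Theorem~\ref{t:one} be chosen of class $C^\infty$, or real analytic?
\end{question}

\section{Conclusions}

The position of the adversary decides the outcome. Before the summation, countably many arbitrary homeomorphisms are harmless \cite{DF}. After it, one small $C^2$ perturbation prevents the network from computing $xy+z$, which the unperturbed network computes with three hidden neurons by the identity $4xy=(x+y)^2-(x-y)^2$.

Two restrictions in Theorem~\ref{t:one} cannot be removed when $m\geq2n+1$. The first is depth: a second KA network placed after $h$ can invert it on the relevant compact set. The second is that the first layer stays fixed in the statement about limits. Indeed, multiply the usual KA tuples by $s\,Dh(0)^{-1}$, and shift and rescale the arguments of the outer functions accordingly. As $s\to0$, the approximators converge uniformly to the target. So retraining the first layer can make the error as small as desired. By Theorem~\ref{t:one}, every first layer leaves a positive uniform error that no choice of outer functions removes.

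The number of inputs enters through the dimension $d=n-1$ of the summand $U$. On cubes of side $r$, a $C^d$ perturbation has amplitude about $r^d$, so the outer functions have about $r^{-d}$ relevant values. The sum $U+V$ is spread over at least about $r^{-d}$ cubes. These counts are almost equal, and Lemma~\ref{l:collision} supplies the small extra gain that decides between them. A single curve guarantees only dimension one, and a $C^\infty$ perturbation makes too few independent choices. This is why our method does not answer Questions~\ref{q:two} and~\ref{q:smooth}.

\end{document}
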